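\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\FF}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\ES}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{^{\mathrm T}}

\title{Which ELBOs Converge to Entropy Sums, and How Fast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent For many generative models, the evidence lower bound (ELBO) is known to equal a sum of entropies at its stationary points. This leaves open exactly which models have the property. It also leaves open whether learning brings the ELBO to the entropy sum, since parameters can diverge and stationary points need not exist. We address both questions for general directed and undirected models, without assuming exponential families. The identity holds for all data sets and variational families if and only if a change of temperature is tangent to the model. For models closed under tempering, with bounded varentropy and bounded ELBO, variational EM closes the gap at the optimal average rate $T^{-1/2}$. Gradient ascent on deep models closes it outside a sparse set of iterations. Here the optimal worst-case rate is only $1/\log T$, even for sigmoid belief networks, and the exceptional iterations cannot be removed in general. They can be removed for sigmoid belief networks of any depth and for Boltzmann machines, with mean-field or log-linear amortized inference. For these models we bound the gap by a power of the gradient norm, uniformly on the unbounded superlevel sets of the ELBO. No result assumes that the parameters converge or stay bounded.
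\end{abstract}

\section{Introduction}\label{SecIntro}
Let $x$ denote the observables and $z$ the latents of a generative model. We split $y=(x,z)$ into blocks $y_1,\dots,y_K$, which are generated in order:
\begin{equation}
p_\Theta(y)=\prod_{k=1}^K p_\Theta(y_k\,|\,y_{<k}).
\end{equation}
The parameters $\Theta$ range over an open subset of $\R^m$ and may be shared between blocks. The choice $y_1=z$, $y_2=x$ gives the usual two-layer model. Further blocks give arbitrary Bayesian networks, and a single block gives undirected models.

A data set consists of points $x^{(1)},\dots,x^{(N)}$ with weights $w_n>0$ that sum to one. We call it \emph{ordinary} if $w_n=1/N$, with repeated points allowed. Given variational distributions $q^{(n)}_\Phi$, we write $\E_Q$ for the expectation in which $n$ is drawn with probability $w_n$, $z$ is drawn from $q_\Phi^{(n)}$, and $y=(x^{(n)},z)$. The ELBO \citep{NH} and the \emph{entropy sum} are
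\begin{align}
\FF(\Phi,\Theta)&=\sum_n w_n\HH[q_\Phi^{(n)}]+\E_Q\{\log p_\Theta(y)\},\label{EqF}\\
\ES(\Phi,\Theta)&=\sum_n w_n\HH[q_\Phi^{(n)}]-\sum_k\E_Q\big\{\HH[p_\Theta(y_k\,|\,y_{<k})]\big\},\label{EqS}
\end{align}
and we call $G=\FF-\ES$ the \emph{gap}.

That the gap vanishes under idealized conditions was observed by \citet{LH}. It was shown to vanish at all stationary points of Gaussian variational autoencoders (VAEs) by \citet{Damm}, and of sparse coding by \citet{Vel}. The most general result is due to \citet{LW}, who give a sufficient \emph{parameterization criterion} for two-layer exponential family models. \citet{War} verify this criterion for sigmoid belief networks \citep[SBNs;][]{Neal}, Gaussian observables and mixtures.

As \citet{LW} point out, such results do not concern the learning dynamics. The distinction matters. If one pixel is zero in all training images, then the derivative of an SBN's ELBO with respect to that pixel's offset is negative everywhere. The ELBO then has no stationary point, and the known theorems say nothing. Guarantees on gradient norms \citep[e.g.][]{Sur} do not settle the matter either, because a vanishing gradient does not imply a vanishing gap (Example~\ref{ExSpike}).

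To state the relevant condition, define
\[
\ell_\Theta(y)=\sum_k\Big(\log p_\Theta(y_k\,|\,y_{<k})+\HH[p_\Theta(y_k\,|\,y_{<k})]\Big),\qquad s_\Theta(y)=\nabla_\Theta\log p_\Theta(y),
\]
so that
\begin{equation}\label{EqBasic}
G=\E_Q\{\ell_\Theta\},\qquad \nabla_\Theta\FF=\E_Q\{s_\Theta\}.
\end{equation}
Variational distributions are always taken to be \emph{well behaved}: all terms in (\ref{EqF}) and (\ref{EqS}) are finite, and the differentiation under the integral in (\ref{EqBasic}) is valid.

\begin{definition}[Tempering Criterion]\label{DefTemp}\leavevmode
\begin{itemize}
\item[(A)] A model satisfies the \emph{tempering criterion} at $\Theta$ if there is a vector $V\in\R^m$ with $\ell_\Theta(y)=V\T s_\Theta(y)$ for all $y$.
\item[(B)] A model is \emph{closed under tempering} if for all $\Theta$ and $\beta>0$ there are parameters $\Theta_\beta$ with $p_{\Theta_\beta}(\cdot\,|\,y_{<k})\propto p_\Theta(\cdot\,|\,y_{<k})^\beta$ for all $k$ and $y_{<k}$.
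\end{itemize}
\end{definition}

\noindent Part (A) is the infinitesimal form of part (B), since $\ell_\Theta$ is the derivative of $\log p_{\Theta_\beta}$ at $\beta=1$.

Section~\ref{SecGen} shows that the tempering criterion is necessary and sufficient for the identity at stationary points. Section~\ref{SecEM} proves convergence under variational EM, and Section~\ref{SecGrad} treats gradient ascent for deep models. Section~\ref{SecSBN} proves convergence of the gap along the whole sequence of gradient iterates for SBNs and Boltzmann machines. It also shows that gradient ascent can be exponentially slower than EM at closing the gap.

The sufficiency of the criterion is a short extension of the argument of \citet{LW}. That an optimal temperature equates cross-entropy and entropy is also known from calibration \citep{Guo,Brav,Cao}. The new contributions are the converse and the results on learning dynamics.

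\section{General Graphical Models}\label{SecGen}
The following technical conditions are used only in this section.

\begin{definition}[Regular Models]
Each variable ranges over a countable set or an open Euclidean set. Densities and entropies refer to counting or Lebesgue measure, possibly multiplied by a fixed positive continuous base density for each variable. A model is \emph{regular} if the following holds for each $\Theta$.
\begin{itemize}
\item The conditional densities are positive and $C^1$ in $\Theta$, and their scores have conditional mean zero.
\item The functions $\log p_\Theta(y_k\,|\,y_{<k})$, $\log p_\Theta(z\,|\,x)$ and $\sup_{\Theta'}|s_{\Theta'}|$ are $p_\Theta$-integrable, with the supremum taken over some neighborhood of $\Theta$.
\item The functions $\ell_\Theta$, $s_\Theta$ are continuous in $y$. The exact posteriors are well behaved, the posterior means $\bar\ell_\Theta(x)$, $\bar s_\Theta(x)$ of $\ell_\Theta$, $s_\Theta$ are continuous in $x$, and $\bar s_\Theta(x)=\nabla_\Theta\log p_\Theta(x)$.
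\end{itemize}
\end{definition}

\noindent Non-constant base densities give the pseudo entropies of \citet{LW}, which therefore need no separate treatment.

\begin{theorem}[Characterization]\label{ThmChar}
Consider a regular model and fix $\Theta$.
\begin{itemize}
\item[(a)] The tempering criterion holds at $\Theta$ if and only if, for all data sets and all variational families, $\FF=\ES$ at every stationary point of the form $(\Phi,\Theta)$.
\item[(b)] Let the $q^{(n)}$ be the exact posteriors. Then $\FF=\ES$ for all data sets whose log-likelihood is stationary at $\Theta$ if and only if $\bar\ell_\Theta=V\T\bar s_\Theta$ for some $V$.
\item[(c)] Assume further that, near $\Theta$, the Hessian $\nabla_\Theta^2\log p_\Theta$ and the conditional entropies are continuous in the parameters and dominated by a $p_\Theta$-integrable function, and that $\E_{p_\Theta}\{\nabla_\Theta^2\log p_\Theta\}$ is negative definite. If the criterion fails at $\Theta$, then there are an ordinary data set and fixed $q^{(n)}$ for which $\FF$ has a nondegenerate local maximum with $\FF\ne\ES$.
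\end{itemize}
\end{theorem}

\begin{proof}
(a) If the criterion holds, then (\ref{EqBasic}) gives $G=V\T\nabla_\Theta\FF$, which vanishes at stationary points.

Suppose that it fails. By continuity and positivity, $\ell_\Theta$ does not lie in the span of the components of $s_\Theta$ in $L^1(p_\Theta)$. All these functions have mean zero, so this remains true when the constant $1$ is added to the span. By the Hahn--Banach theorem there is a bounded function $\psi$ with
\[
\E_{p_\Theta}\{\psi\}=0,\qquad \E_{p_\Theta}\{\psi s_\Theta\}=0,\qquad \E_{p_\Theta}\{\psi\ell_\Theta\}=1.
\]
For small $\eta>0$, the function $\rho=(1+\eta\psi)p_\Theta$ is a positive probability density with $\E_\rho\{s_\Theta\}=0$ and $\E_\rho\{\ell_\Theta\}=\eta$. The ratio $\rho(z\,|\,x)/p_\Theta(z\,|\,x)$ is uniformly close to one, so $\rho(z\,|\,x)$ is well behaved for almost every $x$.

Richter's theorem states that the mean of an integrable map into $\R^d$ is a finite convex combination of its values, taken at points outside any prescribed null set \citep{Richter,BT}. Apply it to $x\mapsto\E_\rho\{(s_\Theta,\ell_\Theta)\,|\,x\}$. This gives points $x^{(n)}$ and weights $w_n$. Take the variational family consisting only of $q^{(n)}=\rho(z\,|\,x^{(n)})$. By (\ref{EqBasic}), $\Theta$ is stationary and $G=\eta\neq0$.

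(b) The gap is $\sum_nw_n\bar\ell_\Theta(x^{(n)})$, and the gradient of the log-likelihood is $\sum_nw_n\bar s_\Theta(x^{(n)})$. The proof of (a) applies with $\bar\ell_\Theta$, $\bar s_\Theta$ and the marginal $p_\Theta(x)$.

(c) For small $\eta$, the matrix $\E_\rho\{\nabla_\Theta^2\log p_\Theta\}$ is negative definite. Include the entries of $\E_\rho\{\nabla^2_\Theta\log p_\Theta\,|\,x\}$ in the map to which Richter's theorem is applied, and avoid the null set on which the dominating function has infinite posterior mean. Then $\Theta$ is a nondegenerate local maximum with $G=\eta$. By the implicit function theorem and the continuity of $G$, a nondegenerate local maximum with $G\neq0$ persists for nearby rational weights. Repeating points turns rational weights into an ordinary data set.
\end{proof}

The criterion has a concrete meaning. Suppose that it holds on an open set with a continuous $V(\Theta)$. The $k$-th term of $\ell_\Theta-V\T s_\Theta$ depends only on $y_{\le k}$ and has mean zero given $y_{<k}$. Averaging successively over $y_K,y_{K-1},\dots$ shows that each term vanishes. Along a solution of $\dot\Theta=V(\Theta)$, the difference $u$ of the conditional log-densities of two states of a block therefore obeys $\dot u=u$. After time $r$, every conditional has been tempered with $\beta=e^r$. In this sense, a model with the entropy sum identity must contain a learnable temperature. If the solutions exist for all times, the model is closed under tempering.

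\subsection{Exponential Family Models}
Consider a two-layer model whose prior has natural parameters $\zeta(\Psi)$ and whose observable distribution has natural parameters $\eta(z;\theta)$. The parameterization criterion of \citet{LW} asks for vectors $V_1,V_2$, independent of $z$, with $\zeta=J_\zeta V_1$ and $\eta(z)=J_\eta(z)V_2$. Here $J_\zeta$ and $J_\eta$ are the Jacobians with respect to $\Psi$ and $\theta$.

\begin{proposition}[Necessity of the Parameterization Criterion]
For a regular two-layer model built from minimal exponential families, the parameterization criterion is equivalent to the tempering criterion. It is thus necessary for the identity in Theorem~\ref{ThmChar}(a).
\end{proposition}
\begin{proof}
With sufficient statistics $T$ and $V=(V_1,V_2)$,
\[
\ell_\Theta-V\T s_\Theta=(\zeta-J_\zeta V_1)\T\big(T(z)-\E\{T(z)\}\big)+\big(\eta(z)-J_\eta(z)V_2\big)\T\big(T(x)-\E\{T(x)\,|\,z\}\big).
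\]
If this vanishes identically, averaging over $x$ given $z$ shows that both summands vanish. By minimality, so do both coefficient vectors. The converse is immediate.
\end{proof}

\subsection{Mixture Models}
For mixtures, the criterion is necessary even with exact posteriors.

\begin{proposition}[Mixtures with Entropy Sums]
Consider a regular mixture with free mixing weights whose components have separate parameters in a regular family $f_\theta$, and use exact posteriors. Then $\FF=\ES$ at all stationary points of the log-likelihood, for all data sets, if and only if $f_\theta$ satisfies the tempering criterion at every $\theta$.

For the location-scale family of a positive $C^1$ density $f$ on $\R$, this holds if and only if $f(u)\propto\exp(-c_\pm|u-u_0|^r)$. Here $r>1$, and $c_+,c_->0$ apply on the two sides of $u_0$.
\end{proposition}
\begin{proof}
If $f_\theta$ satisfies the criterion, so does the mixture: parameterize the mixing weights by logits, and let $V$ consist of these logits and the vectors $V$ of the components. If $f_\theta$ violates the criterion at $\theta$, then Theorem~\ref{ThmChar}(a), applied without latents, gives data for which $\theta$ is stationary with nonzero gap. Giving all components this parameter yields a stationary point of the mixture with the same gap.

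In the location-scale case let $\psi=-\log f$. The scores span the same space as $\psi'(u)$ and $u\psi'(u)-1$. The criterion therefore says that $\psi-c=(au+b)\psi'$ for some constants $a,b,c$. If $a=0$, then $\psi$ is constant or equals $c+c'e^{u/b}$, and $f$ is not integrable. If $a\ne0$, then $\psi=c+c_\pm|u-u_0|^{r}$ with $u_0=-b/a$ and $r=1/a$. Integrability forces $r,c_\pm>0$, and differentiability forces $r>1$. Conversely, these functions solve the equation.
\end{proof}

\noindent Mixtures of logistic or Cauchy distributions thus violate the identity, as do Student-$t$ mixtures with fixed degrees of freedom. Learning the degrees of freedom restores it, because the exponent of the density becomes a free parameter.

\section{Generative Models Trained with Variational EM}\label{SecEM}
Away from stationary points, the gap is controlled by how much log-densities fluctuate.

\begin{definition}[Varentropy Bound]
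The \emph{varentropy} of a density $p$ is $\mathrm{Var}_p(\log p)$. A model has \emph{varentropy bound} $v=\sum_kv_k>0$ if $p_\Theta(\cdot\,|\,y_{<k})$ has varentropy at most $v_k$ for all $\Theta$ and $y_{<k}$.
\end{definition}

\noindent Standard blocks admit bounds that do not depend on any parameter.
\begin{itemize}
\item A Bernoulli unit with logit $2b$ has varentropy $(b/\cosh b)^2\le1/2$.
\item A distribution on $C$ states satisfies $\Pr(-\log p\ge\log C+t)\le e^{-t}$, so its varentropy is at most $(1+\log C)^2+1$.
\item A Gaussian on $\R^d$ has varentropy $d/2$, and every log-concave density on $\R^d$ has varentropy at most $d$ \citep[see][]{FMW}.
\end{itemize}
The next theorem therefore covers deep SBNs, Boltzmann machines and Gaussian mixtures. It also covers hierarchical VAEs and Gaussian diffusion models in which all variances are learned. The networks for the means and the variational family are arbitrary. Along a sequence of iterates we write $\FF_t,\ES_t,G_t$, and
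\[
\Delta=\sup_t\FF_t-\FF_0,\qquad \overline G_T=\frac1T\sum_{t<T}|G_t|.
\]

\begin{theorem}[Convergence under Variational EM]\label{ThmEM}
Let a model be closed under tempering with varentropy bound $v$, and let $\delta=\sup_{\beta>0}\FF(\Phi,\Theta_\beta)-\FF(\Phi,\Theta)$. Then at every point
\begin{equation}\label{EqStab}
|\FF-\ES|\le\delta+\sqrt{2v\delta}.
\end{equation}
If the iterates satisfy $\FF_{t+1}-\FF_t\ge\kappa\delta_t$ for some $\kappa>0$, and $\Delta<\infty$, then $\FF_t$ and $\ES_t$ converge to the same limit, and
\begin{equation}\label{EqEMRate}
\overline G_T\le\frac{\Delta}{\kappa T}+\sqrt{\frac{2v\Delta}{\kappa T}}.
\end{equation}
\end{theorem}

\begin{proof}
Fix a conditional $p=p_\Theta(\cdot\,|\,y_{<k})$. The function $\Lambda(\beta)=\log\int p^\beta$ is finite, hence smooth, on $(0,\infty)$, with $\Lambda(1)=0$ and $\Lambda'(1)=-\HH[p]$. Moreover, $\beta^2\Lambda''(\beta)$ is the varentropy of the tempered density $p_\beta=p^\beta e^{-\Lambda(\beta)}$, so it is at most $v_k$. Integrating twice gives
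\[
\log p_\beta-\log p\ge(\beta-1)\big(\log p+\HH[p]\big)-v_k(\beta-1-\log\beta).
\]
Summing over $k$ and applying $\E_Q$, we obtain
\[
\delta\ge(\beta-1)G-v(\beta-1-\log\beta)\qquad\text{for all }\beta>0.
\]
If $G\ge v$, then $\delta=\infty$. Otherwise choose $\beta=v/(v-G)$. With $u=G/v$ and $d=\delta/v$, this gives $d\ge-u-\log(1-u)$. For $u\ge0$ the right side is at least $u^2/2$. For $u<0$ it equals $|u|-\log(1+|u|)$, which is strictly increasing in $|u|$. It is at least $d$ at $|u|=d+\sqrt{2d}$, because $1+\sqrt{2d}+d\le e^{\sqrt{2d}}$. In both cases $|u|\le d+\sqrt{2d}$, which is (\ref{EqStab}).

Along the iterates, $\FF_t$ is nondecreasing and $\sum_t\delta_t\le\Delta/\kappa$. Hence $G_t\to0$, and (\ref{EqEMRate}) follows from the Cauchy--Schwarz inequality.
\end{proof}

\noindent Bounding a calibration error by an available improvement of the loss is an idea also used by \citet{Brav} and \citet{Bla}.

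An exact M-step followed by any non-decreasing E-step gives $\kappa=1$. The gap is then measured after the E-step, where it is in general nonzero. If the M-step has no maximizer, realizing half of the possible gain gives $\kappa=1/2$. A line search over the single number $\beta$ also suffices. For an SBN with $K$ units started with all logits zero, we have $v=K/2$ and $\Delta\le K\log2$. The average gap per unit is then $O(T^{-1/2})$, independently of the architecture and the data.

\begin{example}[The Rate is Optimal]
Take one latent $z\sim\mathcal N(0,e^s)$ and no observables, so that $v=1/2$. Fix $\varepsilon>0$. For $0<m\le1$, let $q_m$ be the Gaussian with nonnegative mean, second moment $m$ and variance $m^{1+2\varepsilon}$. Then
\[
\FF=(\tfrac12+\varepsilon)\log m+\tfrac12(1-s-me^{-s})\le0,\qquad G=\tfrac12(1-me^{-s}).
\]
The exact M-step sets $e^s=m$, and the exact E-step sets $m=\min\{1,(1+2\varepsilon)e^s\}$. Start at $s=\log m=-1/\varepsilon$, where $\FF=-1$. Then $\Delta\le1$, and $G=-\varepsilon$ after each of the first $\lfloor1/(2\varepsilon^2)\rfloor$ E-steps.
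\end{example}

\section{Deep Generative Models Trained with Gradient Ascent}\label{SecGrad}
Unlike EM, gradient ascent depends on the parameterization. We collect all parameters into an unconstrained vector $\omega=(\Phi,\Theta)$ with initial value $\omega_0$, and we assume that $\FF$ is differentiable.

\begin{definition}[Linear Growth]\label{DefLin}
A model and its variational family have \emph{linear growth}, with constants $a,b\ge0$, if there is a vector field $V$ with $G=V\T\nabla\FF$ and $|V(\omega)|\le a+b|\omega-\omega_0|$.
\end{definition}

\noindent This holds for the following architectures. When they are combined, the fields of the different blocks are added.
\begin{itemize}
\item[(i)] \emph{Bernoulli, categorical or Poisson blocks} whose natural parameters come from a network with an affine last layer that is not reused elsewhere. Tempering rescales this layer. So $V$ consists of its weights and offsets, and $b=1$.
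\item[(ii)] \emph{Gaussian blocks} with arbitrary networks for the means and log-variances, where the log-variances have free offsets. Tempering shifts the offsets by $-\log\beta$. So $V$ is constant, and $b=0$.
\item[(iii)] \emph{The fixed prior $\mathcal N(0,I)$ of a standard VAE.} Let the encoder be a diagonal Gaussian whose mean has its own affine last layer $u$ and whose log-variances have free offsets $c_h$. Let the decoder depend on $z$ only through $Wz$. Following the rescaling of \citet{Damm}, replace $(u,c_h,W)$ by $(e^{r/2}u,c_h+r,e^{-r/2}W)$. The reconstruction term does not change. The derivative of $\FF$ at $r=0$ is $\frac12\sum_h(1-\E_Q\{z_h^2\})$, which is the contribution of the prior to $G$. So the field is $(u/2,1,-W/2)$.
\end{itemize}

\begin{theorem}[Convergence under Gradient Ascent]\label{ThmGrad}
Assume linear growth. Let $\omega_{t+1}=\omega_t+\gamma_t(\nabla\FF(\omega_t)+\xi_t)$ with step sizes $\gamma_t>0$ and arbitrary errors $\xi_t$, and put $\tau_t=\gamma_0+\dots+\gamma_t$. Suppose that
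\[
A=\sum_t\gamma_t|\nabla\FF(\omega_t)|^2\qquad\text{and}\qquad B=\sup_t\Big|\sum_{s<t}\gamma_s\xi_s\Big|
\]
are finite. Then
\begin{equation}\label{EqHardy}
\sum_t\frac{\gamma_t}{1+\tau_t}\,|\FF_t-\ES_t|\le(a+bB)\sqrt A+2bA.
\end{equation}
If $\tau_t\to\infty$, then $\tau_T^{-1}\sum_{t\le T}\gamma_t|G_t|\to0$, and $G_t\to0$ outside a set $E$ of iterations with $\sum_{t\in E}\gamma_t/(1+\tau_t)<\infty$. If $b=0$ and $\inf_t\gamma_t>0$, then $G_t\to0$ along all iterations.
\end{theorem}

\begin{proof}
Let $g_t=|\nabla\FF(\omega_t)|$. Linear growth gives
\[
|G_t|\le(a+bB)\,g_t+b\,g_t\sum_{s<t}\gamma_sg_s.
\]
Since $\sum_t\gamma_t(1+\tau_t)^{-2}\le\int_0^\infty(1+\tau)^{-2}\,\mathrm d\tau=1$, the first term contributes at most $(a+bB)\sqrt A$ to (\ref{EqHardy}).

For the second term, define $g(\tau)=g_t$ on $[\tau_{t-1},\tau_t)$, where $\tau_{-1}=0$, and $g=0$ elsewhere. Let $\tilde g(\tau)=\tau^{-1}\int_0^\tau g$. Hardy's inequality states that $\|\tilde g\|_2\le2\|g\|_2$ on $(0,\infty)$ \citep[Theorem 327]{HLP}. Therefore
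\[
\sum_t\frac{\gamma_tg_t}{1+\tau_t}\sum_{s<t}\gamma_sg_s\le\int_0^\infty g\,\tilde g\le2\|g\|_2^2=2A.
\]
This proves (\ref{EqHardy}). Kronecker's lemma gives the convergence of the averages. The series in (\ref{EqHardy}) remains convergent after its terms are divided by a suitable positive sequence $\varepsilon_t\to0$, and we take $E=\{t:|G_t|>\varepsilon_t\}$. The last claim follows from $|G_t|\le ag_t$ and $A<\infty$.
\end{proof}

\noindent The hypotheses are the usual conclusions of non-convex optimization. For exact gradients and steps with the sufficient increase property
\begin{equation}\label{EqSuff}
\FF_{t+1}-\FF_t\ge\tfrac12\gamma_t|\nabla\FF(\omega_t)|^2,
\end{equation}
we have $A\le2\Delta$ and $B=0$. For stochastic gradients, suppose that $\FF$ is bounded above with $L$-Lipschitz gradient, that the $\xi_t$ are martingale differences with conditional variance at most $\sigma^2$, and that the steps are deterministic with $\gamma_t\le1/L$ and $\sum_t\gamma_t^2<\infty$. Summing the second-order Taylor bound gives $\E\{A\}\le2(\sup\FF-\FF_0)+L\sigma^2\sum_t\gamma_t^2$, and Doob's inequality gives $B<\infty$ almost surely.

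For a constant step $\gamma\le1$ satisfying (\ref{EqSuff}), the set $E$ has density zero. Since $\sum_{T\ge1}\overline G_T/(T+1)=\sum_t|G_t|/(t+1)$, we also obtain the rate
\begin{equation}\label{EqLogRate}
\min_{T_1\le T\le T_2}\overline G_T\le\frac{2a\sqrt{2\Delta}+8b\Delta}{\gamma\,\log\frac{T_2+2}{T_1+1}}\qquad(1\le T_1\le T_2).
\end{equation}
Theorem~\ref{ThmLower} will show that this logarithmic rate is optimal.

Boundedness of the ELBO cannot be dropped. For a scalar Gaussian centered at a single data point, gradient ascent sends the log-variance to $-\infty$, while $G=1/2$ throughout. The set $E$ cannot be dropped either.

\begin{example}[A Bounded ELBO that Does Not Converge to its Entropy Sum]\label{ExSpike}
Take two independent binary latents and no observables. Let $p(z_1=1)=\sigma(\theta)$, where $\sigma$ now denotes the logistic function, and let $z_2$ be a fair coin. This model is closed under tempering and has linear growth. Any smooth functions $\rho:\R\to(0,1)$ and $h:\R\to(0,\log2)$ define a smooth factorized family with $q_\phi(z_1=0)=\rho(\phi)$ and $\HH[q_\phi(z_2)]=h(\phi)$. For this family,
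\[
\FF=\HH[\mathrm{Bern}(\rho)]+h-\log2-\rho\theta-\log(1+e^{-\theta}),\qquad \partial_\theta\FF=\sigma(-\theta)-\rho,\qquad G=\theta\,\partial_\theta\FF.
\]
We first prescribe a trajectory and then choose $\rho$ and $h$. Fix $\theta_0$ large and $\eta>0$ small, and set
\[
\phi_{t+1}=\phi_t+\eta/(t+1),\qquad\theta_{t+1}=\theta_t+\sigma(-\theta_t)-\rho_t.
\]
For $i\ge1$, let $t_i$ be the first time with $\theta_t\ge2^i\theta_0$. Put $\rho_t=\sigma(-\theta_t)+1/(4\theta_t)$ at the times $t_i$, and $\rho_t=\sigma(-\theta_t)/2$ at all other times.

Every $t_i$ is finite, and $\theta_t\ge\theta_0$ throughout. Upward steps have size at most $e^{-\theta_t}$ and cross each level at most twice. Hence $\sum_t(\theta_{t+1}-\theta_t)^2\le2e^{1-\theta_0}+\theta_0^{-2}$, and the tails $R_t=\sum_{s\ge t}|\omega_{s+1}-\omega_s|^2$ are uniformly small. Define $h_t$ by requiring that $\FF=-1/2-R_t$ at $(\theta_t,\rho_t,h_t)$. As $\theta_0\to\infty$ and $\eta\to0$, the values $h_t$ approach $\log2-1/4$ at the times $t_i$ and $\log2-1/2$ at all other times, uniformly in $t$. We may thus assume that $h_t\in(0,\log2)$.

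Since $\phi_t$ increases to infinity, we can choose smooth $\rho,h$ with values $\rho_t,h_t$ and derivatives $0,\eta/(t+1)$ at $\phi_t$. The trajectory is then gradient ascent with step size one, and it satisfies (\ref{EqSuff}). The ELBO converges and its gradient tends to zero, yet $G_{t_i}=-1/4$ for every $i$.
\end{example}

\section{Sigmoid Belief Networks and Boltzmann Machines}\label{SecSBN}
In Example~\ref{ExSpike}, the gap is carried by a state whose variational probability tends to zero while its log-probability under the model diverges. We now show that, for the standard variational families, such states cannot carry a gap once the gradient is small.

\begin{definition}[Log-Linear Models and Encoders]\label{DefLL}
All variables take finitely many values, with counting measure as reference, and
\begin{align*}
p_\Theta(y_k\,|\,y_{<k})&\propto\exp\big(\Theta\T T_k(y_k,y_{<k})\big),\\
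q^{(n)}_\Phi(z)=\prod_{j=1}^Jq_\Phi(z_j\,|\,z_{<j},n),\qquad q_\Phi(z_j\,|\,z_{<j},n)&\propto\exp\big(\Phi\T R_j(z_j,z_{<j},n)\big).
\end{align*}
The vectors $T_k$ and $R_j$ are fixed but arbitrary. The blocks $z_j$ of the encoder need not be related to the blocks $y_k$.
\end{definition}

\noindent The models include SBNs of any depth (with priors given by logits), deep Boltzmann machines, deep belief networks and discrete hidden Markov models. The encoders include mean-field families and the layered or autoregressive recognition networks of \citet{MG}. Here $\FF\le0$ and $\ell_\Theta=\Theta\T s_\Theta$, so
\begin{equation}\label{EqEuler}
G=\Theta\T\nabla_\Theta\FF.
\end{equation}
The difficulty is that $\Theta$ is unbounded. We deal with it by splitting parameters into a moderate part and a direction of divergence. A related splitting is used for logistic regression by \citet{JT}.

\subsection{Convergence with Diverging Weights}

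\begin{lemma}[Truncation]\label{LemTrunc}
For every finite set $\mathcal A\subset\R^m$ there is a constant $C_{\mathcal A}\ge1$ with the following property. For all $\theta\in\R^m$ and $L>0$ there are vectors $\theta'$ and $u$, with $|\theta'|\le C_{\mathcal A}L$ and $|u|\le C_{\mathcal A}$, such that every $a\in\mathcal A$ with $d=a\T\theta\ge0$ satisfies
\begin{itemize}
\item[(i)] $0\le a\T(\theta-\theta')\le d\,\one\{d>L\}$;
\item[(ii)] $a\T u\ge0$, with $a\T u=0$ if $d\le L$, and $a\T u\ge1$ if $d>C_{\mathcal A}L$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider the inequalities $\min\{a\T\theta,L\}\le a\T\theta'\le a\T\theta$ in the unknown $\theta'$, for all $a\in\mathcal A$ with $a\T\theta\ge0$. They hold for $\theta'=\theta$, and $\theta'=0$ violates each by at most $L$. By the theorem of \citet{Hoff}, the distance from a point to the solution set of a feasible system of linear inequalities is at most its largest violation times a constant that depends only on the coefficient matrix. Only finitely many matrices occur. So there is a solution with $|\theta'|\le C_0L$, where $C_0$ depends only on $\mathcal A$. This gives (i).

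The number $a\T(\theta-\theta')$ is nonnegative. It is zero for $d\le L$ and positive for $d>|a|C_0L$. Vectors in $\R^m$ induce only finitely many sign patterns on $\mathcal A$. For each pattern, fix a representative $u$, scaled so that every nonzero $|a\T u|$ is at least one. The representative of the pattern of $\theta-\theta'$ satisfies (ii) if $C_{\mathcal A}$ is large enough.
\end{proof}

\begin{theorem}[Uniform Gradient Bound]\label{ThmUnif}
Consider a model and encoder of Definition~\ref{DefLL}, and any data set. There is an exponent $\alpha>0$, and for each $c>0$ a constant $C$, such that
\[
|\FF-\ES|\le C\,|\nabla\FF|^\alpha\qquad\text{at all }(\Phi,\Theta)\text{ with }\FF(\Phi,\Theta)\ge-c.
\]
\end{theorem}

\begin{proof}
Constants $C$ may change from line to line. They do not depend on $(\Phi,\Theta)$ or on the number $M\ge1$, which we choose at the end. Let $\varepsilon=|\nabla\FF|$, let $Z$ be the number of latent states, and put
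\[
U=-\log p_\Theta(y)\ge0,\qquad I=-\log q^{(n)}_\Phi(z)\ge0.
\]
From $\FF=\E_Q\{I-U\}\ge-c$ we get $\E_Q\{U\}\le c+\log Z$.

\emph{Step 1: the encoder gradient controls the tail of $U$.}
In each context $(z_{<j},n)$, choose a most probable state $z_j^*$. Suppressing the context, define
\[
a_j=R_j(z_j^*)-R_j(z_j),\qquad d_j=a_j\T\Phi\ge0.
\]
If block $j$ has $Z_j$ states, then $e^{-d_j}/Z_j\le q_\Phi(z_j\,|\,z_{<j},n)\le e^{-d_j}$.

Apply Lemma~\ref{LemTrunc} to $\Phi$ at level $M$, with $\mathcal A$ the set of all differences $R_j(z_j')-R_j(z_j)$ within a context. With the resulting $u$, let $b_j=a_j\T u\in[0,C]$, and let $\bar b_j$ be the mean of $b_j$ under $q_\Phi(\cdot\,|\,z_{<j},n)$. Put $b=\sum_jb_j$ and $\bar b=\sum_j\bar b_j$. Since $b_j=0$ unless $d_j>M$, we have
\begin{equation}\label{EqRare}
0\le\bar b\le Ce^{-M},\qquad\text{and}\qquad q_\Phi^{(n)}(z)\le e^{-M}\ \text{ whenever }b>0.
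\end{equation}
The derivative of $\log q^{(n)}_\Phi(z)$ in direction $u$ is $\bar b-b$, which has mean zero. Therefore $u\T\nabla_\Phi\FF=\E_Q\{(b-\bar b)(U-I)\}$. We drop the nonnegative term $\E_Q\{\bar bI\}$, and use (\ref{EqRare}) together with the monotonicity of $-q\log q$ on $[0,1/e]$:
\begin{equation}\label{EqbU}
\E_Q\{bU\}\le u\T\nabla_\Phi\FF+\E_Q\{\bar bU\}+\E_Q\{bI\}\le C\big(\varepsilon+Me^{-M}\big).
\end{equation}

Let $\lambda=JC_{\mathcal A}\ge1$. If $b<1$ at a pair $(n,z)$, then $d_j\le C_{\mathcal A}M$ for all $j$. The pair then has $Q$-probability at least $w_ne^{-\lambda M}/Z$. The bound on $\E_Q\{U\}$ now gives $U\le L$ at this pair, where
\[
L=C_1e^{\lambda M}\ge M,\qquad C_1=\max\Big\{1,\ \frac{Z(c+\log Z)}{\min_nw_n}\Big\}.
\]
So $U>L$ implies $b\ge1$, and (\ref{EqbU}) yields
\begin{equation}\label{EqTail}
\E_Q\big\{U\,\one\{U>L\}\big\}\le C\big(\varepsilon+Me^{-M}\big).
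\end{equation}

\emph{Step 2: truncating the model parameters.}
In each context $y_{<k}$, choose a most probable state $y_k^*$ and put $g_k=\Theta\T(T_k(y_k^*)-T_k(y_k))$. Then $0\le g_k\le-\log p_\Theta(y_k\,|\,y_{<k})$, so $\sum_kg_k\le U$. Apply Lemma~\ref{LemTrunc} to $\Theta$ at level $L$, using the differences of the vectors $T_k$. We obtain $\Theta'$ with $|\Theta'|\le CL$ such that
\[
r_k=(\Theta-\Theta')\T\big(T_k(y_k^*)-T_k(y_k)\big)\quad\text{satisfies}\quad0\le r_k\le g_k\one\{g_k>L\}.
\]
Hence $\sum_kr_k\le U\one\{U>L\}$. Since $p_\Theta(y_k\,|\,y_{<k})\le e^{-g_k}$, the mean $\bar r_k$ of $r_k$ under $p_\Theta(\cdot\,|\,y_{<k})$ is at most $CLe^{-L}\le CMe^{-M}$. By (\ref{EqEuler}),
\[
G=\Theta'{}\T\nabla_\Theta\FF+\sum_k\E_Q\{\bar r_k-r_k\}.
\]
Together with (\ref{EqTail}) and $Me^{-M}\le e^{-M/2}$, this gives
\[
|G|\le C\big(e^{\lambda M}\varepsilon+e^{-M/2}\big)\qquad\text{for all }M\ge1.
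\]

\emph{Step 3: choosing $M$.}
If $0<\varepsilon\le e^{-\lambda-1/2}$, take $M=\log(1/\varepsilon)/(\lambda+1/2)$. Both terms then equal $\varepsilon^\alpha$ with $\alpha=1/(2\lambda+1)$. If $\varepsilon=0$, then $G=0$. For larger $\varepsilon$, it suffices to note that $-c\le\FF\le0$ and that all entropies are bounded.
\end{proof}

\begin{theorem}[Convergence along All Iterations]\label{ThmAll}
Consider a model and encoder of Definition~\ref{DefLL}, any data set and any initialization.
\begin{itemize}
\item[(a)] Under gradient ascent with a sufficiently small constant step size, $\FF_t$ and $\ES_t$ converge to the same limit, and $\sum_t|G_t|^{2/\alpha}<\infty$.
\item[(b)] Let the gradient be estimated from the exact per-point ELBOs of a minibatch, drawn independently at each step according to the weights $w_n$. Let the steps be deterministic with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. Then $\FF_t$ and $\ES_t$ converge to the same limit almost surely on the event $\inf_t\FF_t>-\infty$.
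\end{itemize}
\end{theorem}

\begin{proof}
The first and second derivatives of $\log q^{(n)}_\Phi$ and $\log p_\Theta$ are uniformly bounded. Differentiating the finite sum $\FF=\E_Q\{I-U\}$ therefore gives
\begin{equation}\label{EqSmooth}
|\nabla\FF|+\|\nabla^2\FF\|\le C\,\E_Q\{1+I+U\}\le C'(1-\FF).
\end{equation}

(a) By (\ref{EqSmooth}), the function $\log(1-\FF)$ is Lipschitz. So the gradient and the Hessian of $\FF$ are bounded within distance one of the set $\{\FF\ge\FF_0\}$. For small steps, Taylor's formula and induction give (\ref{EqSuff}). Thus $\FF_t$ increases to a limit and $\sum_t|\nabla\FF(\omega_t)|^2<\infty$. The claim follows from Theorem~\ref{ThmUnif}.

(b) Fix an integer $c\ge1$. The ELBO of data point $n$ lies in $[\FF/w_n,0]$ and also satisfies (\ref{EqSmooth}). So the minibatch noise is bounded on $\{\FF\ge-c\}$. Let $\chi$ be smooth, equal to the identity on $[-c-1,\infty)$ and constant below $-c-2$. Then $\chi(\FF)$ is bounded and has a Lipschitz gradient.

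For such an objective, with the stated step sizes and bounded martingale difference noise, the values converge and the gradient tends to zero almost surely \citep[Proposition 3]{BeTs}. Apply this to the iteration for $\chi(\FF)$ that uses the same minibatches, with the noise set to zero whenever $\FF<-c$. On the event $\inf_t\FF_t\ge-c$, it coincides with the original iteration. Theorem~\ref{ThmUnif} gives the claim on this event, and we take the union over $c$.
\end{proof}

\subsection{An Exponential Lower Bound}
The constants of Theorem~\ref{ThmUnif} depend on the network. Uniformly over networks, the rate (\ref{EqLogRate}) is the best possible. We show this for the two-layer SBN
\[
p_\Theta(z_h=1)=\sigma(\nu_h),\qquad p_\Theta(x_d=1\,|\,z)=\sigma\Big(\sum_hW_{dh}z_h+\mu_d\Big),\qquad\Theta=(\nu,W,\mu),
\]
with each $q^{(n)}$ a fixed point mass. Equivalently, both layers are observed, and $\FF$ is the concave log-likelihood. The construction uses doubling chains, a classical way to force large weights in threshold units \citep[cf.][]{Has}.

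\begin{theorem}[Slow Convergence of Gradient Ascent]\label{ThmLower}
For each $r\ge1$ there is such an SBN with $D=2r(r+1)$ units in each layer, and an ordinary data set with $N\le8r^2$, for which gradient ascent from $\Theta_0=0$ with any constant step $\gamma\le1$ satisfies (\ref{EqSuff}) and
\[
\frac1T\sum_{t<T}(\FF_t-\ES_t)\ge\frac{D}{20000\,r}\qquad\text{whenever}\quad30000\,r\le\gamma T\le4^r.
\]
\end{theorem}

\begin{proof}
\emph{The data.} Index the latents by $(s,c,j,i)$, with $s=\pm1$, $c\in\{1,2\}$ and $1\le i\le j\le r$. Each index also defines a pattern. Its latent vector has ones exactly at $(s,c,j,i)$ and, if $i>1$, at $(s,1,j,i-1)$ and $(s,2,j,i-1)$. Its observables all equal one if $s(-1)^i=1$, and zero otherwise. We repeat the pattern $m_i=\lceil r2^{-i}\rceil$ times. Since $\sum_{i\le j}m_i\le2r$, we have $N\le8r^2$.

The ELBO is a sum of concave terms, one for each unit, with disjoint parameters. Each pattern has at most three active latents, so $\nabla\FF$ is $1$-Lipschitz. This gives (\ref{EqSuff}), and $\Delta\le2D\log2$.

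\emph{Reduction to chains.} Consider the weights $W$ and the offset $\mu$ of one observable. Its term in $\FF$ is invariant under two orthogonal maps. The first exchanges $c=1$ and $c=2$. The second exchanges $s=1$ and $s=-1$ and negates all parameters. The iterates therefore stay in the common fixed subspace, on which $\mu=0$ and $W_{s,c,j,i}=s(-1)^iv_{j,i}$. There the term equals $\sum_jf_j$, with
\[
f_j=-\frac4N\sum_{i\le j}m_i\,\lambda(u_{j,i}),\qquad u_{j,i}=v_{j,i}-2v_{j,i-1},\qquad\lambda(u)=\log(1+e^{-u}),
\]
and $v_{j,0}=0$. The function $f_j$ depends only on the block $W_j$ of weights of chain $j$, and $|W_j|^2=4\sum_iv_{j,i}^2$. Each block performs gradient ascent on its own $f_j$.

\emph{Small weights fit poorly.} Suppose that $|W_j|\le2^j$. Then $\sum_{i\le j}2^{-i}u_{j,i}=2^{-j}v_{j,j}\le1/2$. Since $\sum_{i\le j}2^{-i}\ge1/2$, Jensen's inequality gives $\sum_i2^{-i}\lambda(u_{j,i})\ge\lambda(1)/2>0.15$. Hence $f_j\le-0.6\,r/N$.

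\emph{Larger weights fit well.} Define $W_j^*$ by $u_{j,i}=i+3$. Then $0\le v_{j,i}\le5\cdot2^i$, so $|W_j^*|^2\le134\cdot4^j$. Moreover,
\[
f_j(W_j^*)\ge-\frac{4r}N\sum_{i\ge1}e^{-i-3}\ge-0.12\,r/N.
\]

\emph{Growth of the weights.} Write $W_{j,t}$ for the iterates, and let $\tau=\gamma T$. Concavity and smoothness give
\[
2\gamma\big(f_j(W_j^*)-f_j(W_{j,t+1})\big)\le|W_{j,t}-W_j^*|^2-|W_{j,t+1}-W_j^*|^2.
\]
Summing over $t$ and using that $f_j$ increases, we obtain $f_j(W_j^*)-f_j(W_{j,T})\le67\cdot4^j/\tau$. For $\tau\ge1200\,r4^j$, this is less than $0.06/r\le0.48\,r/N$. The two preceding estimates then force $|W_{j,T}|>2^j$.

For $\tau$ in the stated range, the largest $j$ with $1200\,r4^j\le\tau$ lies in $\{1,\dots,r\}$ and satisfies $4^j>\tau/(4800\,r)$. Summing over the $D$ observables gives $|\Theta_T|^2\ge D\tau/(4800\,r)$.

\emph{From weights to the gap.} By (\ref{EqEuler}) and (\ref{EqSuff}),
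\[
|\Theta_T|^2=\sum_{t<T}\big(2\gamma G_t+\gamma^2|\nabla\FF(\Theta_t)|^2\big)\le2\gamma\sum_{t<T}G_t+2\Delta.
\]
Therefore
\[
\frac1T\sum_{t<T}G_t\ge\frac D{9600\,r}-\frac{2D\log2}\tau\ge\frac D{20000\,r}.\qedhere
\]
\end{proof}

\noindent For these networks we have $a=0$ and $b=1$. With $\gamma=1$, the upper bound (\ref{EqLogRate}) on the same range of $T$ is $O(D/r)$ as $r\to\infty$, so the two bounds agree up to a constant factor. After an initial phase of $O(1/\varepsilon)$ steps, gradient ascent can thus keep an average gap of $\varepsilon$ per unit for $\exp(\Omega(1/\varepsilon))$ iterations, on a network with $O(\varepsilon^{-2})$ units. By Theorem~\ref{ThmEM}, variational EM stays below this level after $O(\varepsilon^{-2})$ iterations on every SBN with the same initialization.

\section{Discussion}
Whether an ELBO has an entropy sum is decided by the model's ability to change its temperature. Neither the graph nor membership in an exponential family plays a further role. This covers the deep and undirected models that \citet{LW} name as open cases, and it shows that their criterion cannot be weakened in their setting. The necessity in Theorem~\ref{ThmChar}(a) refers to all variational families. A particular family can supply the missing direction itself, as it does for the standard VAE in Section~\ref{SecGrad}.

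Convergence during learning is a stronger property than the identity at stationary points. Under the conditions above, it holds for variational EM with any variational family. For gradient ascent it holds outside a sparse set of iterations, and it can fail on that set. For SBNs and Boltzmann machines with their standard encoders it holds along all iterations, even when the ELBO has no stationary point.

The rates have a practical consequence. An entropy sum evaluated after plain gradient training may still be far from the ELBO. Adding a line search over $\beta$ to any monotone method gives the bound (\ref{EqEMRate}). At an optimal $\beta$, (\ref{EqStab}) shows that $\FF=\ES$ exactly. Whenever this optimum is attained, the remaining parameters can therefore be learned from a pure entropy objective, as \citet{Vel} do for sparse coding.

Two questions remain open. We do not know whether the exceptional iterations of Theorem~\ref{ThmGrad} occur for networks with standard activation functions, since Example~\ref{ExSpike} uses a specially constructed encoder. We have also not analyzed adaptive optimizers, although Theorem~\ref{ThmUnif} applies to any method that keeps the ELBO bounded below and drives its gradient to zero.

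\end{document}
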